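# On Approximately Counting and Sampling Graphs with Prescribed Edge Count and Core Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of the edge-degeneracy model is determined by the number of labeled graphs with $n$ vertices, $m$ edges and degeneracy $d$. We give a randomized algorithm that estimates this number to relative error $\epsilon$, and samples these graphs to within $\epsilon$ of uniform, in expected time polynomial in $n$ and $1/\epsilon$. There is no restriction on $m$ or $d$, and the entire core sequence may be prescribed as well. Consequently, in randomized polynomial time, the log-likelihood of the model can be approximated uniformly over the parameter plane, and the model can be approximately simulated at any parameter.

## 1 Introduction

An exponential random graph model (ERGM) assigns probabilities to graphs through a sufficient statistic. The graphs that share a value of the statistic form a *fiber*. Likelihood inference depends on the sizes of the fibers, and conditional goodness-of-fit tests need uniform samples from them. Both tasks are usually left to Markov chains, which can mix exponentially slowly even for simple ERGMs [4].

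Kim, Wilburne, Petrović and Rinaldo [15] introduced the edge-degeneracy (ED) model, whose statistics are the number of edges and the order of the deepest non-empty core. They determined its polytope, showed that every lattice point of the polytope has a non-empty fiber, and described the model along extremal directions. They noted that even the boundary fibers are hard to enumerate, and left the non-extremal parameters unexplored.

The same obstacle recurs in other core-based models, such as the shell distribution model of Karwa et al. [13] and the degeneracy-restricted ERGMs of [14]. Bauer, Krug and Wagner [3] count and generate $d$-degenerate graphs whose labels form an elimination order. After relabeling, this weights each graph by its number of elimination orders, which varies enormously. Van Koevering, Benson and Kleinberg [21] ask for near-uniform samples of the graphs with a given core sequence. They construct a Markov chain with the correct stationary distribution and leave its mixing time open. For degree sequences, polynomial-time sampling has now been announced in full generality [18]. To our knowledge, no such guarantee was available for arbitrary core sequences, or for graphs of arbitrary given degeneracy.

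In this article we give one. Theorem 5.1 provides a fully polynomial randomized approximation scheme and an almost uniform sampler for every ED fiber and every core sequence, with or without a prescribed edge count. The exponent of the running time is a large absolute constant, independent of the degeneracy.

The algorithm builds a graph one vertex at a time, in the reverse of the order in which its cores are peeled. The finished part constrains the unfinished part through three binary matrices, whose row sums can take exponentially many values. We prove that, up to a polynomial factor and outside an event of small probability, only the three totals matter. The main tool is an inequality between the row and column sums of a random binary matrix that holds for every shape and density.

Section 2 sets up the problem, Sections 3 and 4 prove the matrix inequality and apply it to partial graphs, Section 5 presents the algorithm, and Section 6 discusses its scope.

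## 2 The edge-degeneracy (ED) model and its fibers

Let $\mathcal G_n$ be the set of simple graphs on $[n]=\{1,\dots,n\}$, where $n\ge2$, and let $E(G)$ be the number of edges of $G$.

**Definition 2.1.** The *core number* of a vertex is the largest $k$ such that the vertex lies in a subgraph of minimum degree at least $k$. The vertices of core number at least $k$ induce the *$k$-core*. We list the core numbers of $G$ as $\kappa_1(G)\ge\dots\ge\kappa_n(G)$. This list is equivalent to the *shell distribution* of $G$, and $\operatorname{degen}(G)=\kappa_1(G)$ is the *degeneracy*.

Let $N_n(m,d)$ count the graphs in $\mathcal G_n$ with $m$ edges and degeneracy $d$. For $\theta\in\mathbb R^2$, put $\ell_\theta(m,d)=\theta_1m/\binom n2+\theta_2d/(n-1)$. The ED model is
$$P_{n,\theta}(G)=e^{\ell_\theta(E(G),\operatorname{degen}(G))-\psi(\theta)},\qquad \psi(\theta)=\log\sum_{m,d}N_n(m,d)\,e^{\ell_\theta(m,d)}.\tag{2.1}$$

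We treat all the counting problems at once. Given tables $w_0,w_1,\dots,w_n$ of non-negative rational numbers, set
$$w(G)=w_0(E(G))\prod_{t=1}^n w_t(\kappa_t(G)),\qquad Z=\sum_{G\in\mathcal G_n}w(G).\tag{2.2}$$

Core numbers can be certified locally through the *onion decomposition* of Hébert-Dufresne, Grochow and Allard [12]. Start with threshold $-1$. In each round, raise the threshold to the current minimum degree if that is larger. Then delete, simultaneously, all vertices whose degree is at most the threshold.

We number the deleted sets, or *layers*, from the inside. Thus $V_1$ is deleted last and $V_s$ first, with thresholds $k_1\ge\dots\ge k_s\ge0$. Put $V_0=V_{s+1}=\emptyset$ and $k_{s+1}=-1$.

Every vertex of $V_i$ has core number $k_i$. Indeed, it was present when the minimum degree was $k_i$, and no vertex of the $(k_i+1)$-core is deleted at a threshold of at most $k_i$.

For $v\in V_i$, let $\operatorname{in}(v)$ count its neighbors in $V_1\cup\dots\cup V_i$, and let $\operatorname{out}(v)$ count those in $V_{i+1}$. The following description is known [12, 20].

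**Lemma 2.2.** *A partition of $[n]$ into non-empty sets $V_1,\dots,V_s$, with integers $k_1\ge\dots\ge k_s\ge0$, is the onion decomposition of $G$ if and only if, for each $i$, every $v\in V_i$ obeys the rule*
$$\begin{cases}\operatorname{in}(v)=k_i&\text{if }k_i>k_{i+1},\\ \operatorname{in}(v)\le k_i<\operatorname{in}(v)+\operatorname{out}(v)&\text{if }k_i=k_{i+1}.\end{cases}\tag{R}$$

*Proof.* Necessity follows from the definition. Conversely, (R) gives $\operatorname{in}(v)+\operatorname{out}(v)>k_{i+1}\ge k_j$ for all $j>i$. So $V_j$ is exactly the set of vertices of degree at most $k_j$ in $G[V_1\cup\dots\cup V_j]$. The minimum degree of that graph is at most $k_j$, with equality if $k_j>k_{j+1}$. Peeling therefore produces the stated layers and thresholds. ∎

A *profile* is a sequence $(n_1,k_1),\dots,(n_s,k_s),(0,-1)$, where the $n_i$ are positive integers summing to $n$ and $n>k_1\ge\dots\ge k_s\ge0$. It divides $[n]$ into consecutive intervals $V_1,\dots,V_s$ of sizes $n_1,\dots,n_s$. A graph is *sorted* if its onion decomposition has this form. For sorted $G$, put
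$$\bar w(G)=\frac{w(G)}{n_1!\cdots n_s!},\qquad \bar Z=\sum_{G\text{ sorted}}\bar w(G).$$
Each graph is made sorted by exactly $\prod_i n_i!$ permutations of $[n]$. Hence $Z=n!\,\bar Z$, and a uniformly random relabeling of a sample from $\bar w/\bar Z$ has law $w/Z$.

## 3 Margins of a random binary matrix

This section shows that conditioning on the row sums of a random matrix has a limited effect on functions that favor evenly spread column sums.

For a non-negative integer vector $z$, write $|z|$ for its total. A *balancing move* replaces $z$ by $z-e_u+e_v$, where $z_u>z_v$. A non-negative function is *Schur-concave* if it is symmetric and no balancing move decreases it. This property is preserved by sums, by products, and by extension by zero outside a box $\{0,\dots,h\}^q$.

We use Muirhead's lemma [16]. Suppose that $|z'|=|z|$ and that, for each $j$, the $j$ largest entries of $z'$ sum to at least the $j$ largest entries of $z$. Then $z$ is obtained from $z'$ by balancing moves and a permutation.

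Call a finitely supported function $\phi:\mathbb Z\to[0,\infty)$ *peaked* if it is even and $\phi(y)\ge\phi(y+2)$ for $y\ge0$. Products of peaked functions are peaked. So are convolutions: a peaked function is a non-negative combination of indicators of sets $\{-a,-a+2,\dots,a\}$, and two such indicators convolve to a symmetric trapezoid. In particular, the law of a sum of independent fair signs is peaked.

Consider a uniformly random $q\times h$ binary matrix with $L$ ones, where $0<L<qh$. Let $r$ and $c$ be its vectors of row and column sums, and set
$$M=qh+1,\qquad\lambda=\frac L{qh},\qquad\sigma^2=q\lambda(1-\lambda),\qquad\Delta(r)=\frac1{\sigma^2}\sum_{u=1}^q\Big(\frac{r_u}h-\lambda\Big)^2 .$$
With the absolute constant $C_0$ from Lemma 3.3 below, define
$$\eta(r)=\begin{cases}\min\{(1+C_0\sigma^2)^h,\ e^{C_0h\Delta(r)}\}&\text{if }\Delta(r)\le1/2,\\ (1+C_0\sigma^2)^h&\text{otherwise.}\end{cases}$$
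If $L\in\{0,qh\}$, which includes the case $qh=0$, there is only one matrix. We then put $\eta=1$, and Theorem 3.1 and Proposition 3.7 hold trivially.

**Theorem 3.1.** *For every Schur-concave $g$ and every $r\in\{0,\dots,h\}^q$ with $|r|=L$,*
$$M^{-1}\,\mathbb E g(c)\ \le\ \mathbb E[g(c)\mid r]\ \le\ M^4\eta(r)\,\mathbb Eg(c).$$

Asymptotic enumeration gives sharper estimates in restricted ranges of shape and density [5]. For general margins, independence can fail by an exponential factor [2]. We need a bound for all shapes and densities because we have no control over the sizes of the layers. The proof takes four lemmas.

**Lemma 3.2.** *If $g$ is Schur-concave, then no balancing move increases $\tilde g(r)=\mathbb E[g(c)\mid r]$.*

*Proof.* Given $r$, the rows are independent uniform subsets of the prescribed sizes. By symmetry we need only consider a move with $r_u\ge r_v+2$. Let $o$ be the number of columns in which rows $u$ and $v$ both have a one. Its law is proportional to
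$$\frac1{o!\,(r_u-o)!\,(r_v-o)!\,(h-r_u-r_v+o)!}.$$
The ratio of the law before the move to the law after it is proportional to $(r_v+1-o)/(r_u-o)$, which decreases in $o$. So the move increases $o$ stochastically.

Given $o$, the sum of the two rows is a uniformly placed vector with $o$ twos and $r_u+r_v-2o$ ones, both before and after the move. It remains to show that the conditional mean of $g$ is non-increasing in $o$. By column symmetry, it suffices to compare two fixed sum vectors that agree except in two columns, where they read $(1,1)$ and $(2,0)$.

Condition on the other rows outside these two columns. Those rows contribute a sum $\xi$ of independent fair signs to the difference of the two column sums, and $g$ is a peaked function $\phi$ of this difference. Since convolutions of peaked functions are peaked, $\mathbb E\phi(\xi+2)\le\mathbb E\phi(\xi)$. ∎

Next we examine a single column. Put $p_u=r_u/h$. Let $b_r$ be the law of a sum of independent Bernoulli$(p_u)$ variables, and let $b$ be the Binomial$(q,\lambda)$ law. Write their common mean as $q\lambda=l+\gamma$, with $l$ an integer and $0\le\gamma<1$. Set
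$$\rho=b_r/b,\qquad \rho^*=(1-\gamma)\rho(l)+\gamma\rho(l+1).$$
Part (ii) below is a local estimate in the spirit of Ehm's binomial approximation [8].

**Lemma 3.3.**

1. *We have $\rho^*\ge1$, and $\prod_{j=1}^h\rho(c_j)\le(\rho^*)^h$ whenever $|c|=L$.*
2. *There is an absolute constant $C_0$ such that $\rho^*\le1+C_0\sigma^2$ always, and $\rho^*\le1+C_0\Delta(r)$ when $\Delta(r)\le1/2$. In particular, $(\rho^*)^h\le\eta(r)$.*

*Proof.* (i) The generating polynomial of $b_r$ has only real roots. By Newton's inequalities, $\rho$ is log-concave on its support, which is an interval. Let $\varphi$ be the concave piecewise linear interpolation of $\log\rho$. The AM–GM and Jensen inequalities give
$$\log\rho^*\ge\varphi(q\lambda)\ge\sum_j b_r(j)\log\rho(j)\ge0,$$
the last sum being a relative entropy. Jensen's inequality also gives $\sum_j\log\rho(c_j)\le h\varphi(L/h)\le h\log\rho^*$.

(ii) The mode of $b$ is $l$ or $l+1$, and Chebyshev's inequality gives $1/\max b=O(1+\sigma)$. From
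$$\frac{b(l+1)}{b(l)}=\frac{q-l}{l+1}\cdot\frac{l+\gamma}{q-l-\gamma}$$
we get $b(l+1)\ge\gamma\max b$ and $b(l)\ge(1-\gamma)\max b$. Therefore
$$\rho^*-1\le\frac{2\|b_r-b\|_\infty}{\max b}=O\big((1+\sigma)\|b_r-b\|_\infty\big).\tag{3.1}$$

For $0\le s\le1$, let $p_u(s)=\lambda+s(p_u-\lambda)$ and $\Phi_s=\prod_u(1+p_u(s)z)$, where $z=e^{\mathrm i\tau}-1$. Then $\Phi_0$ and $\Phi_1$ are the characteristic functions of $b$ and $b_r$. Using $p_u-\lambda=q^{-1}\sum_v(p_u-p_v)$ and pairing terms, we obtain
$$\frac{d\Phi_s}{ds}=-\frac{sz^2}q\sum_{u<v}(p_u-p_v)^2\prod_{j\ne u,v}(1+p_j(s)z).$$
Writing $\Delta=\Delta(r)$, we have the identities
$$\frac1q\sum_{u<v}(p_u-p_v)^2=\Delta\sigma^2,\qquad\sum_up_u(s)(1-p_u(s))=\sigma^2(1-s^2\Delta),$$
so $\Delta\le1$. Also $|1+pz|^2=1-p(1-p)|z|^2$. Fourier inversion now yields
$$\|b_r-b\|_\infty=O\Big(\Delta\sigma^2\int_{-\pi}^{\pi}|z|^2e^{-|z|^2\sigma^2(1-\Delta)/2}\,d\tau\Big).$$

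If $\Delta\le1/2$, the integral is $O((1+\sigma)^{-3})$, and (3.1) is $O(\Delta)$. In every case $\|b_r-b\|_\infty=O(\min\{1,\sigma^2\})$, so (3.1) is $O(\sigma^2)$. ∎

A vector is *balanced* if its entries differ by at most one. The next lemma extends the lower bound of Ordentlich and Roth [19] for matrices with constant margins; see also Gurvits [9].

**Lemma 3.4.** *For every $r$, we have $\mathbb P(c\text{ balanced}\mid r)\ge M^{-1}\,\mathbb P(c\text{ balanced})$.*

*Proof.* Let $\beta_p(h,L)$ be the probability that a $q\times h$ matrix of independent Bernoulli$(p)$ entries has $L$ ones and balanced column sums. We show by induction on $h$ that
$$\mathbb P(c\text{ balanced}\mid r)\ge\beta_p(h,|r|)\quad\text{for all $r$ and all $p\in[0,1]$}.$$
The left side is $1$ if $h=1$ or $|r|\in\{0,qh\}$. Otherwise write $L=|r|$. We may take $p=\lambda$, since $\beta_p(h,L)$ is proportional to $p^L(1-p)^{qh-L}$.

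A balanced $c$ has $\gamma h$ entries equal to $l+1$, and the rest equal to $l$. By symmetry of the columns,
$$b(l)\,\beta_\lambda(h-1,L-l)=(1-\gamma)\beta_\lambda(h,L),$$
and, if $\gamma>0$,
$$b(l+1)\,\beta_\lambda(h-1,L-l-1)=\gamma\,\beta_\lambda(h,L).$$
Given $r$, the first column sum has law $b_r$. Condition on the first column and apply the induction hypothesis to the others. This gives $\mathbb P(c\text{ balanced}\mid r)\ge\rho^*\beta_\lambda(h,L)\ge\beta_\lambda(h,L)$.

Finally, $L$ is a mode of Binomial$(qh,\lambda)$, so $\beta_\lambda(h,L)\ge M^{-1}\mathbb P(c\text{ balanced})$. ∎

**Lemma 3.5.** *Let $r'_u\sim\operatorname{Binomial}(h,r_u/h)$ be independent, and put $S_j=\sum_{u\le j}(r'_u-r_u)$. With probability at least $M^{-4}$, all $S_j$ are non-negative and $S_q=0$.*

*Proof.* For integers $x,y\ge0$, let
$$Q(x,y)=\mathbb P(x+S_j\ge0\text{ for all }j,\ \ x+S_q=y).$$
This matrix is the product of the matrices $\big(\mathbb P(r'_u-r_u=y-x)\big)_{x,y\ge0}$. Their $2\times2$ minors are non-negative because binomial laws are log-concave. By the Cauchy–Binet formula, the same holds for $Q$. Hence
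$$Q(0,0)\ge Q(0,0)Q(x,y)\ge Q(0,y)Q(x,0).$$

The martingale $S_j$ is at most $M-1$. Stopping it when it first becomes negative shows that it stays non-negative with probability at least $1/M$. Thus $Q(0,y)\ge M^{-2}$ for some $y\in\{0,\dots,M-1\}$. The same argument for the reversed walk $S_{q-j}-S_q$ gives $Q(x,0)\ge M^{-2}$ for some $x$. ∎

*Proof of Theorem 3.1.* Balancing moves take $r$ to a balanced vector, which is unique up to order. By Lemma 3.2, and Lemma 3.4 applied to the transpose,
$$\tilde g(r)\ge\mathbb E[g(c)\mid\text{rows balanced}]=\frac{\mathbb E\big[g(c)\,\mathbb P(\text{rows balanced}\mid c)\big]}{\mathbb P(\text{rows balanced})}\ge\frac{\mathbb Eg(c)}M .$$

For the upper bound, order the rows so that $r_1\ge\dots\ge r_q$. Take a matrix with independent entries, those of row $u$ being Bernoulli$(r_u/h)$. Its column sums are independent with law $b_r$, and it is uniform given its row sums $r'$.

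On the event of Lemma 3.5 we have $|r'|=L$, and Muirhead's lemma and Lemma 3.2 give $\tilde g(r')\ge\tilde g(r)$. Therefore, by Lemma 3.3,
$$M^{-4}\tilde g(r)\le\sum_{|c|=L}g(c)\prod_jb_r(c_j)\le\eta(r)\sum_{|c|=L}g(c)\prod_jb(c_j)\le\eta(r)\,\mathbb Eg(c).\qquad∎$$

### 3.1 The size of the error factor

We now show that $\eta(r)$ is rarely large for the matrices that arise in graphs. The next lemma is an instance of Harris's argument for monotone Markov processes [11].

**Lemma 3.6.** *Let $r$ be the occupancy vector of $L\ge1$ balls thrown independently and uniformly into $q$ boxes. Any two Schur-concave functions $f,f'$ of $r$ have non-negative covariance.*

*Proof.* Consider the operators
$$Uf(z)=\frac1q\sum_uf(z+e_u),\qquad Df(z)=\frac1{|z|}\sum_uz_uf(z-e_u).$$
Both preserve Schur-concavity. To see this, balance two coordinates $x\ge y+2$. Terms indexed by the other coordinates do not decrease. For the remaining terms,
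$$f(x+1,y)+f(x,y+1)\le f(x,y+1)+f(x-1,y+2)$$
and
$$xf(x-1,y)+yf(x,y-1)\le(x+y)f(x-1,y)\le(x-1)f(x-2,y+1)+(y+1)f(x-1,y).$$

The operator $T=DU$ rethrows a random ball. It defines a reversible ergodic chain. For a stationary step $(r,r')$,
$$\operatorname{Cov}(f,f')=\frac12\sum_{j\ge0}\mathbb E\big[(T^jf(r)-T^jf(r'))\,(f'(r)-f'(r'))\big].$$
Every non-trivial step is a balancing move or the reverse of one, so each term is non-negative. ∎

**Proposition 3.7.** *Fix the column sums $c$, and choose a $q\times h$ binary matrix with these column sums with probability proportional to $f(r)$, where $f$ is Schur-concave. For every $\Lambda\ge1$,*
$$\mathbb P\big(\eta(r)>(1+C_0q)^8e^{128C_0\Lambda}\big)\le2e^{-\Lambda}.$$

*Proof.* Exchanging zeros and ones preserves $\eta$ and the hypothesis. So assume $\lambda\le1/2$, and note that $h\sigma^2=L(1-\lambda)\in[L/2,L]$. If $h<8$ or $L\le128\Lambda$, the bound $\eta\le(1+C_0\sigma^2)^h$ suffices. Assume from now on that neither holds.

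Let $\mathcal N(r)$ count the matrices with margins $r$ and $c$. We claim that $\mathcal N(r)\prod_ur_u!$ is Schur-concave. Fix all rows except $u$ and $v$, which determines the sum of those two rows. If this sum has $o$ twos and $o'$ ones, the number of ways to split it, multiplied by $r_u!\,r_v!$, is
$$o'!\,(o!)^2\binom{r_u}{o}\binom{r_v}{o}.$$
Balancing does not decrease this quantity, since $x\mapsto\binom xo$ is log-concave. This proves the claim.

The law of $r$ thus has a Schur-concave density with respect to the multinomial law of Lemma 3.6. By that lemma, any event with a Schur-concave indicator is at least as likely as under the multinomial law.

We bound two such events using McDiarmid's inequality [17]. If a function of $L$ independent variables changes by at most $a$ when one variable changes, then each one-sided deviation of size $x$ from its mean has probability at most $e^{-2x^2/(La^2)}$.

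First, $\|r-\lambda h\mathbf 1\|_2$ has multinomial mean at most $\sqrt L$, and moving a ball changes it by at most $\sqrt2$. So with probability at least $1-e^{-\Lambda}$ it is at most $2\sqrt{L\Lambda}$, and then $h\Delta(r)\le8\Lambda$.

Second, let $\Psi(r)=\sum_u\phi(r_u)$, where $\phi(x)=x(h-x)/h$ for $x\le h$ and $\phi(x)=h-x$ for $x>h$. The function $\phi$ is concave, $1$-Lipschitz and at least $x(h-x)/h$. Hence the multinomial mean of $\Psi$ is at least
$$L(1-\lambda-1/h)\ge L(1-\lambda)/2+L/8 .$$
So $\Psi\ge L(1-\lambda)/2$ with probability at least $1-e^{-L/128}\ge1-e^{-\Lambda}$. For a vector of row sums, $\Psi(r)=L(1-\lambda)(1-\Delta(r))$, so this event says that $\Delta(r)\le1/2$.

When both events hold, $\eta(r)\le e^{8C_0\Lambda}$. ∎

## 4 Partial graphs and their completions

We first show that the rule (R) produces Schur-concave functions. For $X\subseteq[n]$, call two graphs *$X$-equivalent* if they agree after deleting $X$, have equally many edges inside $X$, and give each vertex outside $X$ equally many neighbors in $X$.

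**Lemma 4.1.** *Fix a profile and disjoint sets $X\subseteq V_i$ and $Y\subseteq V_j$, with $j\le i+1$. Let $\mathcal H$ be a union of $X$-equivalence classes of graphs with no edge between $X$ and $Y$. Let $f(z)$ count the graphs in $\mathcal H$ in which every $u\in X$ obeys (R) after being credited with $z_u$ neighbors in $Y$. Then $f$ is Schur-concave.*

*Proof.* The function $f$ is symmetric because $\mathcal H$ is invariant under permutations of $X$. Fix $u,v\in X$, the sum $z_u+z_v$, and the other coordinates of $z$. Put $y=z_u-z_v$.

Partition $\mathcal H$ by fixing the edges that avoid $\{u,v\}$, the status of the pair $uv$, and the number of neighbors that each other vertex has in $\{u,v\}$. Within a part, each vertex with exactly one such neighbor chooses freely between $u$ and $v$. These choices do not affect (R) at the other vertices of $X$. They also preserve the credited totals
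$$I=\operatorname{in}(u)+\operatorname{in}(v),\qquad O=\operatorname{out}(u)+\operatorname{out}(v).$$

Let $D_{\rm in}$ and $D_{\rm out}$ be the corresponding differences. If $k_i=k_{i+1}$, then $u$ and $v$ both obey (R) exactly when
$$|D_{\rm in}|\le\alpha,\qquad|D_{\rm in}+D_{\rm out}|\le\beta,$$
where $\alpha=2k_i-I$ and $\beta=I+O-2k_i-2$. If $k_i>k_{i+1}$, the condition either never holds or has the same form, with $\alpha=0$ and $\beta$ sufficiently large.

For a uniform member of the part, the differences before crediting are two independent sums of fair signs. Call their laws $p_{\rm in}$ and $p_{\rm out}$, and let $\chi_\alpha$ be the indicator of $[-\alpha,\alpha]$. The credit adds $y$ to $D_{\rm in}$ if $j\le i$, and to $D_{\rm out}$ if $j=i+1$. In these two cases, the probability that $u$ and $v$ obey (R) is respectively
$$\big(p_{\rm in}*(\chi_\alpha\cdot(p_{\rm out}*\chi_\beta))\big)(y)\qquad\text{and}\qquad\big((\chi_\alpha\cdot p_{\rm in})*p_{\rm out}*\chi_\beta\big)(y).$$
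Both are peaked functions of $y$. Summing over the parts proves the lemma. ∎

### 4.1 The construction tree

Suppose $t\in V_i$. Put $A=V_i\cap[t]$ and $B=V_i\setminus[t]$. An edge leaving $[t]$ affects (R) at its endpoint in $[t]$ only if it belongs to one of three *interfaces*:
$$(X_1,Y_1)=(V_{i-1},B),\qquad(X_2,Y_2)=(A,B),\qquad(X_3,Y_3)=(A,V_{i+1}).$$
We regard interface $j$ as a binary matrix with rows $X_j$ and columns $Y_j$.

**Definition 4.2.** A *node of depth $t\in[n]$* consists of:

- the first $i+1$ entries of a profile, where $t\in V_i$;
- a graph on $[t]$;
- for $j=1,2,3$, a vector $r^j\in\{0,\dots,|Y_j|\}^{X_j}$, where $r^j_u$ is the number of neighbors in $Y_j$ *promised* to $u$.

Every vertex of $[t]$ must obey (R) when its promised neighbors are counted.

To obtain the parent of a node, delete vertex $t$ and turn its edges to $V_{i-1}\cup A$ into promises for their other endpoints. If $t$ is the first vertex of its layer, also forget the last profile entry; the promises to $V_{i-1}$ then become the vector $r^3$. Nodes of depth one have a common root as their parent. The nodes of depth $n$ are exactly the sorted graphs.

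Write $k(v)$ for the threshold of the layer containing $v$. For a node $x$ of depth $t<n$, define
$$\omega(x)=\frac{\prod_{v\le t}w_v(k(v))}{n_1!\cdots n_i!},\qquad\mu(x)=\omega(x)\prod_{j=1}^3\prod_{u\in X_j}\binom{|Y_j|}{r^j_u}.\tag{4.1}$$
Set $\mu=1$ at the root and $\mu=\bar w$ at depth $n$. We call $\mu$ the *mass*. Descendants of a node of mass zero also have mass zero, and we discard all such nodes. Let
$$W(x)=\frac1{\mu(x)}\sum_{G\text{ below }x}\bar w(G),$$
where the sum is over the sorted graphs descending from $x$.

The *type* of a node whose graph has $e$ edges is
$$a=\big(t,\ |V_{i-1}|,\ |A|,\ |B|,\ |V_{i+1}|,\ k_i,\ k_{i+1},\ e,\ |r^1|,\ |r^2|,\ |r^3|\big).$$
There are at most $J=(n+1)^{15}$ types. Let $F(a)$ be the total mass of the nodes of type $a$.

**Proposition 4.3.** *There is an absolute constant $C_1$ with the following property. Suppose $\bar Z>0$ and $0<\delta<1$, and put $\Gamma=(2n/\delta)^{C_1}$. Call a node $x$ of type $a$ good if*
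$$F(a)W(x)\le\Gamma\bar Z .$$
*If $G$ has law $\bar w/\bar Z$, then with probability at least $1-\delta$ every non-root node on the path to $G$ is good.*

*Proof.* Nodes of depth $n$ are good, since $W=1$ and $F(a)\le\bar Z$. Let $x$ have depth $t<n$ and type $a$.

*Step 1: a formula for $W$.* To complete $x$, we choose the rest of the profile and the edges not contained in $[t]$. The interfaces must have row sums $r^1,r^2,r^3$, and all vertices beyond $t$ must obey (R).

The second requirement depends on the interfaces only through their column sums $c^1,c^2,c^3$. Given these, let $g_a(c^1,c^2,c^3)$ be the sum of
$$w_0(E(G))\ \frac{\prod_{v>t}w_v(k(v))}{\prod_{j>i}n_j!}$$
over the admissible choices of the remaining profile and the remaining non-interface edges. This function depends on $x$ only through $a$. The product of binomial coefficients in (4.1) counts the triples of interfaces with the given row sums. Therefore
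$$W(x)=\mathbb E\big[g_a(c^1,c^2,c^3)\mid r^1,r^2,r^3\big],$$
where the interfaces are independent and uniform, with totals $|r^1|,|r^2|,|r^3|$.

*Step 2: removing the conditioning.* Fix $j$. Average $g_a$ over the other two interfaces, each conditioned either on its row sums or only on its total. We claim that the result is Schur-concave in $c^j$.

Fix the rest of the profile and the total number of edges. Consider the graphs formed by the edges that lie neither inside $[t]$ nor in interface $j$. They must satisfy the constraints on the other two interfaces, and (R) must hold at the vertices beyond $t$ outside $Y_j$. These conditions define a union of $Y_j$-equivalence classes, because $Y_j$ lies in one layer and any two of $Y_1,Y_2,Y_3$ are equal or disjoint. Lemma 4.1 applies with $X=Y_j$ and $Y=X_j$. Summing over profiles and edge counts, with their non-negative weights, proves the claim.

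We may thus apply Theorem 3.1 to the three interfaces in turn. Put $M_0=n^2+1$, and let $W_a=\mathbb Eg_a$, which depends only on $a$. Then
$$M_0^{-3}W_a\le W(x)\le M_0^{12}\,\eta(r^1)\eta(r^2)\eta(r^3)\,W_a .$$
The lower bound holds for every node of type $a$, so
$$\bar Z\ge\sum_{x'\text{ of type }a}\mu(x')W(x')\ge M_0^{-3}F(a)W_a.$$
Combining the two bounds gives
$$F(a)W(x)\le M_0^{15}\,\eta(r^1)\eta(r^2)\eta(r^3)\,\bar Z.\tag{4.2}$$

*Step 3: bounding the error factors.* Draw $G$ from $\bar w/\bar Z$, and fix $t$ and $j$. Condition on the profile of $G$ and on the column sums $c^j$ of interface $j$ at depth $t$. The probability of a particular interface matrix is proportional to the total weight of the admissible choices of all other edges.

For a fixed edge count, the choices that satisfy (R) outside $X_j$, with $Y_j$ credited according to $c^j$, form a union of $X_j$-equivalence classes. By Lemma 4.1, now with $X=X_j$ and $Y=Y_j$, the probability of the matrix is proportional to a Schur-concave function of its row sums.

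Apply Proposition 3.7 with $\Lambda=\log(6n/\delta)$, and take a union bound over the at most $3n$ pairs $(t,j)$. With probability at least $1-\delta$, every factor $\eta$ along the path is at most $(1+C_0n)^8(6n/\delta)^{128C_0}$. Substitution in (4.2) finishes the proof. ∎

## 5 Computational properties of the ED model

We estimate $\bar Z$ by descending the tree while keeping $K$ weighted nodes of each type. This is a stratified tree estimator in the sense of Chen [6], analyzed by the martingale method for particle systems [7]. Keeping samples for each state of a dynamic program also underlies the approximation scheme of [1].

**The algorithm.** Let $\hat F_0$ be the unit mass at the root. For $t=1,\dots,n$, do the following.

1. For each node $y$ of depth $t$ with parent $x$, define $\tilde F_t(y)=\hat F_{t-1}(x)\mu(y)/\mu(x)$. Compute the total $\tilde F_t(a)$ for each type $a$.
2. For each type with $\tilde F_t(a)>0$, draw $K$ independent nodes of that type with probabilities proportional to $\tilde F_t$. Give each draw weight $\tilde F_t(a)/K$. Let $\hat F_t$ be the resulting measure.

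Let $S$ be the total mass of $\hat F_n$, and return $\hat Z=n!\,S$. If $S>0$, also draw a sorted graph from $\hat F_n/S$ and return a uniformly random relabeling $\hat G$ of it. If $S=0$, let $\hat G$ be a failure symbol.

**Theorem 5.1.** *Let $w$ be any weight of the form (2.2), and let $0<\epsilon<1$. For a suitable $K$, the algorithm runs in expected time polynomial in $n$, $1/\epsilon$ and the bit length of the tables. Its output satisfies*
$$\mathbb E\hat Z=Z,\qquad\mathbb E|\hat Z-Z|\le\epsilon Z.$$
*If $Z>0$, the law of $\hat G$ is within total variation distance $\epsilon$ of $w/Z$.*

*Remarks.* If $Z=0$, then $\hat Z=0$ with certainty. By Markov's inequality, the median of $O(\log(1/\delta))$ independent runs has relative error at most $4\epsilon$ with probability at least $1-\delta$. We therefore obtain a fully polynomial randomized approximation scheme (FPRAS).

*Proof.* Put $\delta=\epsilon/6$, take $\Gamma$ from Proposition 4.3, and let $K=\lceil nJ\Gamma/\delta^3\rceil$.

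*Running time.* Each measure $\hat F_{t-1}$ is supported on at most $JK$ nodes. It suffices to compute, for one such node $x$ and one type, the total mass of the children of $x$ of that type, and to sample one of them in proportion to its mass.

In the notation of the child, a child is specified by:

- any new profile entries (two at the root, and at most one elsewhere);
- the numbers of neighbors promised to the new vertex $t$ in $B$ and in $V_{i+1}$;
- its sets of neighbors in $V_1\cup\dots\cup V_{i-2}$, in $V_{i-1}$, and in $A\setminus\{t\}$.

Enumerate the first two items and the sizes of the three sets. There are polynomially many possibilities. Each determines the type and decides (R) at $t$. The rule continues to hold at the earlier vertices.

For $u\in V_{i-1}\cup(A\setminus\{t\})$, let $z_u$ be the number of neighbors in $B\cup\{t\}$ promised to $u$ by $x$. This vertex contributes $\binom{|B|}{z_u-1}$ to the child's mass if it is joined to $t$, and $\binom{|B|}{z_u}$ otherwise. Infeasible choices contribute zero. The sum over neighbor sets of a given size is thus a coefficient of
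$$\prod_u\left[\binom{|B|}{z_u}+\binom{|B|}{z_u-1}\,\zeta\right],$$
with the product taken over $V_{i-1}$ or over $A\setminus\{t\}$. The partial products allow us to sample the set one vertex at a time. The remaining neighbor set is uniform among the sets of its size.

The ratio $\mu(y)/\mu(x)$ is a product of table entries, integers, possibly $1/n_i!$, and at most $n$ fractions with denominator $|B|+1$. All these ratios have a common denominator $D_0$ of polynomial bit length. The weights at depth $t$ have denominators dividing $(D_0K)^t$, and their total grows by at most the exponential of a polynomial at each step. Exact arithmetic therefore takes polynomial time, and each random choice takes expected polynomial time using fair bits.

*The estimate.* By induction, $\mathbb E\tilde F_t(y)=\mathbb E\hat F_t(y)=\mu(y)$. Hence $\mathbb ES=\bar Z$. Assume now that $\bar Z>0$.

Define $W^*(x)$ in the same way as $W(x)$, but count only sorted graphs for which every non-root node of the path from the root is good. For $x$ of depth less than $n$,
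$$\mu(x)W^*(x)=\sum_{y\text{ child of }x}\mu(y)W^*(y).$$
Moreover, $F(a)W^*(y)\le\Gamma\bar Z$ for every node $y$ of type $a$, because $W^*$ vanishes at nodes that are not good.

It follows that $R_t=\sum_x\hat F_t(x)W^*(x)$ is a non-negative martingale with $R_n\le S$. By Proposition 4.3, $(1-\delta)\bar Z\le R_0\le\bar Z$. The draws at depth $t$ are conditionally independent, so
$$\operatorname{Var}(R_t\mid\hat F_{t-1})\le\frac1K\sum_a\tilde F_t(a)\sum_{y\text{ of type }a}\tilde F_t(y)W^*(y)^2\le\frac{\Gamma\bar Z}K\,R_{t-1}\max_a\frac{\tilde F_t(a)}{F(a)}.$$

Let $\mathcal E_t$ be the event that $\tilde F_t(a)\le(J/\delta)F(a)$ for all types of depth $t$. It is determined by $\hat F_{t-1}$. By Markov's inequality and a union bound over the types, all the events $\mathcal E_t$ hold with probability at least $1-\delta$. The sum of martingale differences $\Xi=\sum_t\mathbf 1_{\mathcal E_t}(R_t-R_{t-1})$ satisfies
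$$\mathbb E\,\Xi^2\le\frac{nJ\Gamma}{\delta K}\,\bar Z^2\le\delta^2\bar Z^2 .$$

When all the $\mathcal E_t$ hold, $S\ge(1-\delta)\bar Z-|\Xi|$. Hence $\mathbb E(\bar Z-S)_+\le3\delta\bar Z$. Since $\mathbb ES=\bar Z$,
$$\mathbb E|S-\bar Z|=2\,\mathbb E(\bar Z-S)_+\le\epsilon\bar Z .$$

*The sample.* Let $\mathcal S$ be any set of sorted graphs. Reading $0/0$ as $0$, we have
$$\left|\mathbb E\frac{\hat F_n(\mathcal S)}S-\frac{\bar w(\mathcal S)}{\bar Z}\right|\le\mathbb E\left|\frac{\hat F_n(\mathcal S)}S-\frac{\hat F_n(\mathcal S)}{\bar Z}\right|\le\mathbb E\left|1-\frac S{\bar Z}\right|\le\epsilon .$$
Random relabeling takes $\bar w/\bar Z$ to $w/Z$ and does not increase total variation distance. ∎

**Corollary 5.2.** *Each of the following subsets of $\mathcal G_n$ has an FPRAS for its size. When non-empty, it can be sampled to within total variation distance $\epsilon$ of uniform in expected time polynomial in $n$ and $1/\epsilon$.*

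1. *The graphs of degeneracy exactly $d$, or at most $d$.*
2. *The graphs with a given shell distribution, or with a given core number at each vertex.*
3. *The graphs whose $k$-core has a given number of vertices.*

*All parameters are part of the input, and the number of edges may also be prescribed in each case.*

*Proof.* Apart from core numbers prescribed vertex by vertex, each condition is expressed by tables with entries in $\{0,1\}$. For the remaining case, divide the count for the shell distribution by the number of distinct arrangements of the core numbers. To sample, relabel the output by a uniformly random permutation that puts each core number in its prescribed place. ∎

In particular, the probability that a uniform graph with $n$ vertices and $m$ edges has a $k$-core of a given size can be approximated in relative error, however small that probability is.

**Corollary 5.3.** *In expected time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$, one can compute a table $\hat N_n(m,d)$ such that, with probability at least $1-\delta$, the function $\hat\psi$ obtained by substituting it into (2.1) satisfies*
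$$\sup_{\theta\in\mathbb R^2}|\hat\psi(\theta)-\psi(\theta)|\le\epsilon .$$
*For every rational $\theta$, one can sample from $P_{n,\theta}$ to within total variation distance $\epsilon$ in expected time polynomial in $n$, $1/\epsilon$ and the bit length of $\theta$.*

*Proof.* Estimate each of the at most $n^3$ numbers $N_n(m,d)$ within a factor $e^{\pm\epsilon}$, with failure probability $\delta/n^3$. The terms in (2.1) are non-negative, so the first claim follows for all $\theta$ at once.

For the second claim, use the accuracy and failure probability $\epsilon/10$. Draw $(m,d)$ with probability proportional to $\hat N_n(m,d)e^{\ell_\theta(m,d)}$. After the largest log-weight is subtracted, polynomially many bits of precision make the error of this draw at most $\epsilon/10$. Then sample the fiber using Corollary 5.2. ∎

A single table thus serves for all data sets on $n$ vertices. On the event in Corollary 5.3, any $\theta$ that maximizes the estimated log-likelihood of an observed graph to within $\epsilon$ maximizes the true log-likelihood to within $3\epsilon$. Because the bound is uniform in $\theta$, it also covers parameters that grow with $n$, including the dense scaling $\theta=n^2\beta$.

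## 6 Discussion

The geometry developed in [15] says which edge-degeneracy pairs occur and when the maximum likelihood estimate exists. The results above supply the corresponding quantitative information in polynomial time: approximately how many graphs realize each pair, and a nearly uniform sample of them. This is what likelihood computations and Monte Carlo conditional tests require. Taking $w_1=\dots=w_n$ in (2.2) gives the same guarantees for the shell distribution model of [13], and Corollary 5.2 gives them for the null model of [21].

The result has limits. The polynomial has high degree, and we make no claim about practical running times. The sampler is approximate, and its cost is polynomial in $1/\epsilon$ rather than in $\log(1/\epsilon)$. We also do not show that the Markov chain of [21] mixes rapidly.

The proof depends on the exchangeability of the vertices within a layer. Prescribing degrees together with cores, as in [10, 20], destroys this symmetry. Whether those finer fibers can be sampled in polynomial time is a natural next question.

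## References

[1] M. Arenas, L. A. Croquevielle, R. Jayaram and C. Riveros, #NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes, *J. ACM* 68 (2021).

[2] A. Barvinok, On the number of matrices and a random matrix with prescribed row and column sums and 0–1 entries, *Adv. Math.* 224 (2010).

[3] R. Bauer, M. Krug and D. Wagner, Enumerating and generating labeled $k$-degenerate graphs, *Proc. ANALCO* (2010).

[4] S. Bhamidi, G. Bresler and A. Sly, Mixing time of exponential random graphs, *Ann. Appl. Probab.* 21 (2011).

[5] E. R. Canfield, C. Greenhill and B. D. McKay, Asymptotic enumeration of dense 0–1 matrices with specified line sums, *J. Combin. Theory Ser. A* 115 (2008).

[6] P. C. Chen, Heuristic sampling: a method for predicting the performance of tree searching programs, *SIAM J. Comput.* 21 (1992).

[7] P. Del Moral, *Feynman–Kac Formulae*, Springer, 2004.

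[8] W. Ehm, Binomial approximation to the Poisson binomial distribution, *Statist. Probab. Lett.* 11 (1991).

[9] L. Gurvits, Boolean matrices with prescribed row/column sums and stable homogeneous polynomials: combinatorial and algorithmic applications, *Inform. and Comput.* 240 (2015).

[10] L. Hébert-Dufresne, A. Allard, J.-G. Young and L. J. Dubé, Percolation on random networks with arbitrary $k$-core structure, *Phys. Rev. E* 88 (2013).

[11] T. E. Harris, A correlation inequality for Markov processes in partially ordered state spaces, *Ann. Probab.* 5 (1977).

[12] L. Hébert-Dufresne, J. A. Grochow and A. Allard, Multi-scale structure and topological anomaly detection via a new network statistic: the onion decomposition, *Sci. Rep.* 6 (2016).

[13] V. Karwa, M. J. Pelsmajer, S. Petrović, D. Stasi and D. Wilburne, Statistical models for cores decomposition of an undirected random graph, *Electron. J. Stat.* 11 (2017).

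[14] V. Karwa, S. Petrović and D. Bajić, DERGMs: degeneracy-restricted exponential family random graph models, *Network Science* 10 (2022).

[15] N. Kim, D. Wilburne, S. Petrović and A. Rinaldo, On the geometry and extremal properties of the edge-degeneracy model, arXiv:1602.00180.

[16] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[17] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press, 1989.

[18] OpenAI, Polynomial mixing of the switch chain for every graphical degree sequence, preprint (2026), github.com/openai/math.

[19] E. Ordentlich and R. M. Roth, Two-dimensional weight-constrained codes through enumeration bounds, *IEEE Trans. Inform. Theory* 46 (2000).

[20] F. Thibault, L. Hébert-Dufresne and A. Allard, Uniform sampling of random graphs with degree and centrality constraints, arXiv:2409.20493.

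[21] K. Van Koevering, A. R. Benson and J. Kleinberg, Random graphs with prescribed $k$-core sequences: a new null model for network analysis, *Proc. Web Conference* (2021), arXiv:2102.12604.
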